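\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\begin{document}
\title{Adaptive Coded Federated Learning:\\ A Short Proof of the Performance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we revisit the theorem of Li, Xiao and Skoglund on the privacy and learning performance of adaptive coded federated learning (ACFL). Its convergence part was derived from two lemmas on the aggregated gradient and an external result on stochastic gradient descent. We replace this chain by one identity, which writes the rescaled error as a sum of three orthogonal terms. Taking squared norms and summing gives the theorem, with the constant 4 reduced to 2. The privacy bound follows, in a stronger form, from two scalar Gaussian channels. We also examine an independence property that the original proof uses without justification. It holds under the stated hypotheses, but only because they force the weight of the coded gradient to vanish. It holds for all weights if the noise is redrawn in each iteration, and our proof covers both cases. If the noise is reused and the boundedness hypotheses are relaxed, we show that the bound is false, and we prove a replacement.
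\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a server trains a model from gradients computed by devices that keep their data. Some devices, called stragglers, fail to respond in a given iteration. Coded FL \cite{dhakal} compensates for them with a coded dataset that is handed to the server in advance, and noise can be added to this dataset to protect privacy \cite{sun}.

Li, Xiao and Skoglund \cite{li} introduced adaptive coded federated learning (ACFL), in which the coded dataset is a noisy copy of the normal equations of a regression problem. Their main result \cite[Theorem 3]{li} identifies the aggregation weight that minimizes their convergence bound at a given privacy level, and bounds the resulting mean squared error by $4\tilde u/(\lambda^2T)$ for an explicit $\tilde u$. It rests on a privacy bound \cite[Theorem 1]{li} and on a convergence bound for arbitrary weights \cite[Theorem 2]{li}.

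The only proof of these results that we know is the original one. For convergence, it argues that the aggregated gradient is unbiased, expands its second moment as a double sum over devices, and then invokes Lemma 1 of Rakhlin, Shamir and Sridharan \cite{rakhlin}. That lemma is proved by induction on a recursion of the form $e_{t+1}\le(1-2/t)e_t+G^2/(\lambda t)^2$, with a further lemma for the initial error. The work closest in method to ours is that of Lacoste-Julien, Schmidt and Bach \cite{lacoste}, who telescope errors with weights quadratic in $t$. They change the learning rate to $2/(\lambda(t+1))$, and the telescoping that they display for the rate $1/(\lambda t)$ of ACFL loses a factor $\log T$. Quadratic weights also arise in the high-probability analysis of \cite{rakhlin}. We owe the idea of weighting to these works, and claim no new rate or constant for stochastic gradient descent in general.

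Our argument differs from that of \cite{li} in three respects:
\begin{enumerate}
\item The straggler error and the coding error are centered before they are squared. No double sum appears, and the best weight is the familiar inverse-variance weight.
\item The error at time $t$ is scaled by $t-1$, which vanishes at the start. The estimate then telescopes from the first iteration at the original learning rate, and no convergence result is imported.
\item The entries of the coded dataset that are linear in a private entry are treated as a single channel. The single-input multiple-output view of privacy is due to Showkatbakhsh, Karakus and Diggavi \cite{showkat}, who applied it to random projections.
\end{enumerate}

One point requires care. ACFL draws its noise once, so the current model generally depends on that noise, whereas \cite[Lemmas 1 and 2]{li} compute as if it did not. With this in mind, we contribute the following:
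\begin{enumerate}
\item We prove Theorems 1--3 of \cite{li}, with smaller bounds. The convergence proof applies both to the hypotheses as stated, which turn out to be degenerate, and to redrawn noise, for which the calculation in \cite{li} is valid with any weights.
\item We show that the convergence bound fails for reused noise under the natural relaxations of those hypotheses, and we derive a valid bound from the same identity.
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:method} recall the problem and the method. Section~\ref{sec:analysis} contains the three theorems, numbered as in \cite{li}. Section~\ref{sec:reuse}, on which their proofs do not depend, treats reused noise. Section~\ref{sec:conclusions} concludes.

\section{Problem Model}
\label{sec:model}
Device $i\in\{1,\dots,N\}$ holds features $\bX^{(i)}\in\R^{m_i\times d}$ and labels $\bY^{(i)}\in\R^{m_i\times o}$. With $\|\cdot\|$ denoting the Frobenius norm, the server seeks
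\begin{equation}
\bW^*=\arg\min_{\bW\in\R^{d\times o}}\sum_{i=1}^N\frac12\|\bX^{(i)}\bW-\bY^{(i)}\|^2 .
\end{equation}
Throughout, as in the convergence theorems of \cite{li},
\begin{equation}
\bA\triangleq\sum_{i=1}^N\bX^{(i)\top}\bX^{(i)}\succeq\lambda\bI,\qquad\lambda>0 .
\end{equation}
The minimizer satisfies $\bA\bW^*=\sum_i\bX^{(i)\top}\bY^{(i)}$.

The indicator $I_t^{(i)}$ is $0$ if device $i$ straggles in iteration $t$, which happens with probability $p<1$, and is $1$ otherwise. All indicators are independent, and we write $I_t=(I_t^{(i)})_{i=1}^N$.

\section{The ACFL Method}
\label{sec:method}
\subsection{The first stage: before training}
Device $i$ sends the server the pair
\begin{equation}
\begin{aligned}
\bH_X^{(i)}&=\bX^{(i)\top}\bX^{(i)}+\bN_1^{(i)},\\
\bH_Y^{(i)}&=\bX^{(i)\top}\bY^{(i)}+\bN_2^{(i)} .
\end{aligned}
\end{equation}
The noise entries are independent centered Gaussians, of variance $\sigma_k^2>0$ in $\bN_k^{(i)}$. The server keeps the sums $\tilde\bH_X=\sum_i\bH_X^{(i)}$ and $\tilde\bH_Y=\sum_i\bH_Y^{(i)}$. Their noise matrices $\bN_k=\sum_i\bN_k^{(i)}$ have entries of variance $N\sigma_k^2$.

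\subsection{The second stage: training iterations}
In iteration $t$, each responding device returns the gradient $\bG_t^{(i)}=\bX^{(i)\top}(\bX^{(i)}\bW_t-\bY^{(i)})$. Using a deterministic weight $\alpha_t\in[0,1]$, the server forms
\begin{equation}
\bG_t^{All}=\alpha_t(\tilde\bH_X\bW_t-\tilde\bH_Y)+\frac{1-\alpha_t}{1-p}\sum_{i=1}^NI_t^{(i)}\bG_t^{(i)}
\end{equation}
and sets
\begin{equation}
\label{eq:update}
\bW_{t+1}=\bW_t-\frac{1}{\lambda t}\bG_t^{All}.
\end{equation}
Since the learning rate is undefined at $t=0$, we call the initial model $\bW_1$, as in \cite{rakhlin}. It has a finite second moment. The initial model, the indicators and the noise are independent.

\section{Performance Analysis and The Adaptive Policy}
\label{sec:analysis}
We fix a horizon $T$ and recall the assumptions of \cite{li}.
\begin{assumption}
\label{as:data}
All entries of $\bX^{(i)}$ and $\bY^{(i)}$ lie in $[-1,1]$.
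\end{assumption}
\begin{assumption}
\label{as:grad}
$\|\bG_t^{(i)}\|^2\le\beta^2$ for all $i$ and all $t\le T$.
\end{assumption}
\begin{assumption}
\label{as:model}
$\|\bW_t\|^2\le C^2$ for all $t\le T$.
\end{assumption}
The learning performance is analyzed in two settings at once:
\begin{itemize}
\item \emph{Setting 1, the statement of \cite{li}.} The noise is drawn once, and Assumptions~\ref{as:grad} and~\ref{as:model} hold almost surely.
\item \emph{Setting 2.} The noise is redrawn independently in every iteration, and Assumptions~\ref{as:grad} and~\ref{as:model} need only hold in expectation.
\end{itemize}

\subsection{Privacy performance of ACFL}
Privacy is measured by mutual information differential privacy (MI-DP) \cite{cuff}. As in \cite{showkat} and in the proof of \cite[Theorem 1]{li}, the protected entries are the features. We drop the device index.
\begin{definition}[$\epsilon$-MI-DP]
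The leakage of an entry of $(\bX,\bY)$ is its mutual information with $(\bH_X,\bH_Y)$ given all other entries. The coded dataset is $\epsilon$-MI-DP if every entry of $\bX$ has leakage at most $\epsilon$, under every data distribution that satisfies Assumption~\ref{as:data}.
\end{definition}

\begin{theorem}[Privacy]
\label{th:privacy}
Each local coded dataset is $\epsilon'$-MI-DP, where
\begin{equation}
\epsilon'=\frac12\log\Big(1+\frac1{\sigma_1^2}\Big)+\frac12\log\Big(1+\frac{2d-2}{\sigma_1^2}+\frac{o}{\sigma_2^2}\Big).
\end{equation}
This is at most the level given in \cite{li},
\begin{equation}
\epsilon=\Big(d-\frac12\Big)\log\frac{1+\sigma_1^2}{\sigma_1^2}+\frac o2\log\frac{1+\sigma_2^2}{\sigma_2^2}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:privacy}.
\end{proof}

\subsection{Learning performance of ACFL}
Define
\begin{gather}
a=\frac{pN\beta^2}{1-p},\qquad b=Nd\sigma_1^2C^2+Ndo\,\sigma_2^2,\\
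\label{eq:u}
u(\alpha)=N^2\beta^2+(1-\alpha)^2a+\alpha^2b .
\end{gather}
This is the function $u(\sigma_1^2,\sigma_2^2,\alpha)$ of \cite{li}, because
\[
\alpha^2p+(1-p)\Big(\alpha+\frac{1-\alpha}{1-p}\Big)^2=1+\frac{p(1-\alpha)^2}{1-p}.
\]
We first supply the independence that is left implicit in \cite{li}.

\begin{lemma}
\label{lem:indep}
In either setting and for $t<T$, the model $\bW_t$, the indicators $I_t$ and the noise used in iteration $t$ are independent.
\end{lemma}
\begin{proof}
This is immediate in Setting 2. In Setting 1, it suffices that $\bW_t$ is almost surely a function of $\bW_1,I_1,\dots,I_{t-1}$, as it is for $t=1$. If this holds for $t$, then $\bW_{t+1}$ is Gaussian given $\bW_1,I_1,\dots,I_t$. It is bounded by Assumption~\ref{as:model}, and a bounded Gaussian is constant, so the claim holds for $t+1$.
\end{proof}

\begin{theorem}[Convergence for arbitrary weights]
\label{th:conv}
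In either setting, for $T\ge2$,
\begin{equation}
\label{eq:sum}
\E\|\bW_T-\bW^*\|^2\le\frac{1}{\lambda^2(T-1)^2}\sum_{t=1}^{T-1}u(\alpha_t),
\end{equation}
and for every $T\ge1$,
\begin{equation}
\label{eq:max}
\E\|\bW_T-\bW^*\|^2\le\max_{t\le T}\frac{2u(\alpha_t)}{\lambda^2T}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bD_t=\bW_t-\bW^*$. Then $\bA\bD_t=\sum_i\bG_t^{(i)}$, so $\E\|\bA\bD_t\|^2\le N^2\beta^2$. The update \eqref{eq:update} reads
\begin{equation}
\label{eq:key}
\lambda t\,\bD_{t+1}=(\lambda t\bI-\bA)\bD_t-(1-\alpha_t)\bS_t-\alpha_t\bZ_t,
\end{equation}
where
\[
\bS_t=\sum_{i=1}^N\Big(\frac{I_t^{(i)}}{1-p}-1\Big)\bG_t^{(i)},\qquad\bZ_t=\bN_1\bW_t-\bN_2 .
\]
Given $\bW_t$, the matrices $\bS_t$ and $\bZ_t$ are independent and centered by Lemma~\ref{lem:indep}. Hence the three terms on the right of \eqref{eq:key} are orthogonal in $L^2$. Adding the variances of independent summands gives
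\begin{align*}
\E\|\bS_t\|^2&=\frac{p}{1-p}\sum_i\E\|\bG_t^{(i)}\|^2\le a,\\
\E\|\bZ_t\|^2&=Nd\sigma_1^2\,\E\|\bW_t\|^2+Ndo\,\sigma_2^2\le b .
\end{align*}
Each eigenvalue $\mu$ of the symmetric matrix $\bA$ satisfies $-\mu\le\lambda t-\mu\le\lambda(t-1)$, so
\begin{equation}
\label{eq:drift}
\|(\lambda t\bI-\bA)\bD_t\|^2\le\lambda^2(t-1)^2\|\bD_t\|^2+\|\bA\bD_t\|^2 .
\end{equation}
Pythagoras' theorem applied to \eqref{eq:key} therefore yields
\[
\lambda^2t^2\,\E\|\bD_{t+1}\|^2\le\lambda^2(t-1)^2\,\E\|\bD_t\|^2+u(\alpha_t).
\]
Summing over $t<T$ proves \eqref{eq:sum}, and hence \eqref{eq:max} for $T\ge2$. For $T=1$, use $\lambda\|\bD_1\|\le\|\bA\bD_1\|$.
\end{proof}

Inequality \eqref{eq:max} is \cite[Theorem 2]{li} with $2$ in place of $4$. If $\bW_T$ is instead read as the model after $T$ updates, then \eqref{eq:sum} gives the constant $1$.

\subsection{The adaptive policy}
The privacy level does not involve the weights. A weight is therefore called optimal in \cite{li} if it minimizes $u$ on $[0,1]$ for the given noise variances. The main theorem now follows.

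\begin{theorem}[Optimal weight]
\label{th:main}
The unique optimal weight is $\alpha^*=a/(a+b)$. In either setting, the choice $\alpha_t=\alpha^*$ gives
\begin{equation}
\E\|\bW_T-\bW^*\|^2\le\frac{2\tilde u}{\lambda^2T},\qquad\tilde u=N^2\beta^2+\frac{ab}{a+b}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:u}, $u(\alpha)=\tilde u+(a+b)(\alpha-\alpha^*)^2$. Now apply \eqref{eq:max}.
\end{proof}

Both $\alpha^*$ and $\tilde u$ agree with \cite[Theorem 3]{li}, where the latter is written as $-a^2/(a+b)+N\beta^2/(1-p)+N\beta^2(N-1)$.

\begin{remark}
\label{rem:degenerate}
Setting 1 is degenerate. In the proof of Lemma~\ref{lem:indep}, each entry of $\bW_{t+1}$ has conditional variance at least $N\sigma_2^2\alpha_t^2/(\lambda t)^2$, so Assumption~\ref{as:model} forces $\alpha_t=0$ for all $t<T$. Read literally, \cite[Theorem 3]{li} is thus true but vacuous when $p\beta>0$ and $T\ge2$.
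\end{remark}

\begin{remark}
Setting 2 has no such defect. The second moments up to time $T$ are polynomials in the weights, so some $\beta$ and $C$ serve all weights in $[0,1]$. One may also enforce the assumptions for all $t$ by projecting onto a ball that contains $\bW^*$. This can only decrease $\|\bD_{t+1}\|$, so the proof still applies. Redrawing does cost privacy: $n$ uploads reveal as much as their average, to which Theorem~\ref{th:privacy} applies with variances $\sigma_k^2/n$.
\end{remark}

\section{The Effect of Reused Noise}
\label{sec:reuse}
In view of Remark~\ref{rem:degenerate}, one might keep the single upload and relax Assumptions~\ref{as:grad} and~\ref{as:model}. They could be required only in expectation, enforced by projection, or conditioned upon. We show that the bound $4\tilde u/(\lambda^2T)$ is false in all three cases, and then give a substitute.

\subsection{A counterexample}
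Take $N=d=o=1$, $\bX=(1,0)^\top$, $\bY=\mathbf 0$ and $W_1=W^*=0$, so that the local gradient is $W_t$. Let $\lambda=\beta=C=1$, $p=1/2$ and $\sigma_1^2+\sigma_2^2=1$. Then $a=b=1$, $\alpha^*=1/2$, and the bound in question is $6/T$.

Write $n_1,n_2$ for the two noise variables and put $\kappa_t=(1+n_1)/2+I_t$. By \eqref{eq:update}, $W_t=c_tn_2$, where $c_2=1/2$ and
\begin{equation}
\label{eq:convex}
c_{t+1}=\Big(1-\frac{\kappa_t}{t}\Big)c_t+\frac{\kappa_t}{t}\cdot\frac1{2\kappa_t}.
\end{equation}
If $0\le n_1\le1$, then $\kappa_t\in[1/2,2]$ and \eqref{eq:convex} is a convex combination for $t\ge2$. Hence $c_t\in[1/4,1]$ for all $t\ge2$.

\emph{Bounds in expectation.} In the limiting case $\sigma_1=0$, we have $\kappa_t\le3/2$, so \eqref{eq:convex} also preserves $c_t<1$. Since $c_t$ is independent of $n_2$, it follows that $1/16\le\E W_t^2<1$ for all $t\ge2$. Both assumptions hold in expectation, yet $\E W_T^2>6/T$ for every $T>96$. For each such $T$, the moments up to time $T$ are polynomials in $\sigma_1^2$, so both conclusions persist for all sufficiently small $\sigma_1>0$.

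\emph{Projection or conditioning.} Let $0<\sigma_1<1$. On the event $\mathcal E=\{0\le n_1\le1,\ |n_2|\le1\}$, the whole trajectory lies in $[-1,1]$. Whether we project onto this interval or condition on staying in it, the mean squared error at every $T\ge2$ is at least $\E[n_2^2\mathbf 1_{\mathcal E}]/16$. This positive constant exceeds $6/T$ for large $T$.

Reused noise thus acts as a bias, and produces the kind of error floor that is known for biased gradient methods \cite{ajalloeian}.

\subsection{A valid bound}
\begin{theorem}
\label{th:reuse}
Let the noise be drawn once, and let each update be followed by projection onto the ball $\|\bW\|\le C$, which is assumed to contain $\bW_1$ and $\bW^*$. Let $\beta$ bound the norms of the local gradients on this ball, and put $B=(d+1)b$. With the constant weight $\alpha=a/(a+TB)$,
\begin{equation}
\E\|\bW_{T+1}-\bW^*\|^2\le\frac{2}{\lambda^2T}\Big(N^2\beta^2+\frac{aTB}{a+TB}\Big).
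\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:reuse}.
\end{proof}
This has the form of Theorem~\ref{th:main} with $b$ replaced by $TB$. The rate is still $O(1/T)$ and Theorem~\ref{th:privacy} applies unchanged, but the weight now decreases with the horizon. Weights of this form are also used for biased auxiliary gradients in \cite{chayti}.

\section{Conclusions}
\label{sec:conclusions}
In this article, we obtained the convergence bound and the optimal weight of ACFL from the orthogonal decomposition \eqref{eq:key}, and its privacy level from two scalar channels. The proof covers the theorem as stated in \cite{li} and its nondegenerate version with redrawn noise. For a single upload, the weight $\alpha^*$ need not give convergence to $\bW^*$, whereas a projected iteration with a weight of order $1/T$ has error $O(1/T)$. The data-dependent weights used in the simulations of \cite{li} lie outside both their theorems and ours, and remain to be analyzed.

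\appendices
\section{Proof of Theorem~\ref{th:privacy}}
\label{app:privacy}
Fix all data entries except $x=X_{j,k}$. Subtract the known terms from $(\bH_X,\bH_Y)$ and divide each entry by the standard deviation of its noise. Entry $(k,k)$ of $\bH_X$ then carries the signal $x^2/\sigma_1$. The other entries together carry $x\mathbf v$, where the known vector $\mathbf v$ consists of $X_{j,l}/\sigma_1$ (twice for each $l\ne k$), $Y_{j,l}/\sigma_2$ (once for each $l$), and zeros. Thus $\|\mathbf v\|^2\le(2d-2)/\sigma_1^2+o/\sigma_2^2$.

The component of these other entries orthogonal to $\mathbf v$ is independent noise and can be discarded. What remains is $y_1=x^2/\sigma_1+g_1$ and $y_2=\|\mathbf v\|x+g_2$, with independent standard Gaussians $g_1,g_2$. Differential entropy is subadditive and satisfies $h(y)\le\frac12\log(2\pi e\,\E y^2)$ \cite{cover}. Since $|x|\le1$,
\[
I(x;y_1,y_2)\le\sum_{l=1}^2\big(h(y_l)-h(g_l)\big)\le\frac12\sum_{l=1}^2\log\E y_l^2\le\epsilon'.
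\]
Averaging over the fixed entries proves the first claim. The inequality $\epsilon'\le\epsilon$ follows from $1+(2d-2)s+or\le(1+s)^{2d-2}(1+r)^o$ with $s=\sigma_1^{-2}$ and $r=\sigma_2^{-2}$.

\section{Proof of Theorem~\ref{th:reuse}}
\label{app:reuse}
Put $r_t=\lambda(t-1)(\E\|\bD_t\|^2)^{1/2}$ and $q=N^2\beta^2+(1-\alpha)^2a$. Projection does not increase the distance to $\bW^*$, so $r_{t+1}$ is at most the $L^2$ norm of the right side of \eqref{eq:key}. Since $I_t$ is still independent of $\bW_t$, the first two terms there are orthogonal. By \eqref{eq:drift}, their sum has second moment at most $r_t^2+q$. For the third term, $\|\bZ_t\|\le C\|\bN_1\|+\|\bN_2\|$, so the Minkowski and Cauchy--Schwarz inequalities give
\[
(\E\|\bZ_t\|^2)^{1/2}\le\sqrt d\sqrt{Nd\sigma_1^2C^2}+\sqrt{Ndo\,\sigma_2^2}\le\sqrt B .
\]
Hence $r_{t+1}\le\sqrt{r_t^2+q}+\alpha\sqrt B$, with $r_1=0$. Because $\sqrt{(y+z)^2+q}\le\sqrt{y^2+q}+z$ for $y,z\ge0$, induction gives $r_{t+1}\le\sqrt{tq}+t\alpha\sqrt B$. Therefore
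\[
r_{T+1}^2\le2T\big(N^2\beta^2+(1-\alpha)^2a+\alpha^2TB\big).
\]
Substituting $\alpha=a/(a+TB)$ and dividing by $\lambda^2T^2$ finishes the proof.

\begin{thebibliography}{10}
\bibitem{dhakal} S. Dhakal, S. Prakash, Y. Yona, S. Talwar, and N. Himayat, ``Coded federated learning,'' arXiv:2002.09574, 2020.
\bibitem{sun} Y. Sun, J. Shao, Y. Mao, S. Li, and J. Zhang, ``Stochastic coded federated learning: Theoretical analysis and incentive mechanism design,'' arXiv:2211.04132, 2022.
\bibitem{li} C. Li, M. Xiao, and M. Skoglund, ``Adaptive coded federated learning: Privacy preservation and straggler mitigation,'' arXiv:2403.14905, 2024.
\bibitem{rakhlin} A. Rakhlin, O. Shamir, and K. Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{Proc. ICML}, 2012, arXiv:1109.5647.
\bibitem{lacoste} S. Lacoste-Julien, M. Schmidt, and F. Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
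\bibitem{showkat} M. Showkatbakhsh, C. Karakus, and S. Diggavi, ``Privacy-utility trade-off of linear regression under random projections and additive noise,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1902.04688.
\bibitem{cuff} P. Cuff and L. Yu, ``Differential privacy as a mutual information constraint,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{chayti} E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, and M. Jaggi, ``Linear speedup in personalized collaborative learning,'' arXiv:2111.05968, 2021.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}
\end{document}
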